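# SELF-ADAPTIVE STEP SIZES BEAT THE SILVER RATE FOR THE CQ ALGORITHM AND THE PROXIMAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether self-adaptive step sizes can improve the worst-case order of the CQ algorithm and, more generally, of the proximal gradient method for a convex problem whose smooth part has a Lipschitz continuous gradient. To our knowledge, the best order previously obtained by the choice of step sizes alone is the silver rate $O(n^{-1.27155\ldots})$ for the objective gap. We give a deterministic step size rule whose best iterate after $n$ evaluations, rejected line search trials included, has gap $O(n^{-1.272})$. The rule uses no momentum and no prior information on the operator norm, the Lipschitz constant or the distance to a solution. When the Lipschitz constant is known, a random schedule drawn before the problem is seen attains the same order in expectation at the last iterate. The gain is small, but it shows that the silver exponent is not optimal for adaptive or for random step sizes.

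**Keywords.** CQ algorithm; Line search; Proximal gradient method; Self-adaptive step size; Silver rate; Split feasibility problem.

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [1] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

It is the basic case of the split variational inequality problem [2], in which $x$ and $Ax$ must solve variational inequalities over $C$ and $Q$. The standard method for (1.1) is Byrne's CQ algorithm [3],

$$x_n=P_C\big(x_{n-1}-h_nA^*(I-P_Q)Ax_{n-1}\big),\qquad h_n>0. \tag{1.2}$$

It is an instance of the proximal gradient method

$$x_n=\operatorname{prox}_{h_n\psi}\big(x_{n-1}-h_n\nabla f(x_{n-1})\big) \tag{1.3}$$

for minimizing $\Phi=f+\psi$, where $f$ and $\psi$ are convex and $\nabla f$ is $L$-Lipschitz continuous. The constant step $1/L$ gives $\Phi(x_n)-\min\Phi=O(1/n)$; see [4].

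Much work has gone into choosing $h_n$ from the observed iterates. López et al. [5] removed the need to know $\|A\|$ in (1.2), and Malitsky and Mishchenko [6] adapted (1.3) to the local curvature. For split variational inequalities, Liu and Cho [7] used Armijo searches together with a nonmonotone rule that compares two Bregman distances. With Euclidean distances, zero operators and no anchoring, their iteration has the form (1.2). On the basis of experiments, they attribute its speed to the nonmonotone steps [7, Remark 4.1]. This raises the following question.

*Can self-adaptive steps give a better worst-case order than the best schedules designed in advance?*

The benchmark is no longer $1/n$. Grimmer [8] showed that occasional long steps are useful. Altschuler and Parrilo [9, 10] constructed the silver schedules for gradient descent. With $\rho=1+\sqrt2$, these give the rate $O(n^{-\log_2\rho})$. For strongly convex functions of condition number $\kappa$, they need $O(\kappa^{\log_\rho 2}\log(1/\varepsilon))$ steps. Here

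$$\log_2\rho=1.27155\ldots,\qquad \log_\rho 2=0.78643\ldots.$$

Grimmer, Shu and Wang [11] and Zhang and Jiang [12] developed rules for joining schedules, which lead to the same exponent. Bok and Altschuler [13] extended the silver rate to (1.3).

For deterministic schedules fixed in advance, the silver exponent was conjectured to be optimal. A matching lower bound, up to a factor $n^{o(1)}$, has been announced in [14]. We have not checked it, and nothing below depends on it. Step size acceleration with an unknown Lipschitz constant is studied in [15]. Random step sizes accelerate gradient descent on separable strongly convex functions [16]. For general convex $f$, we know of no earlier rule, adaptive or random, with an exponent larger than $\log_2\rho$.

This paper gives such rules. Our results are as follows.

(i) Given a bound $R$ on the distance to the solution set, a deterministic rule that does not know $L$ reaches gap $\varepsilon$ within $\max\{1,224(LR^2/\varepsilon)^{0.786}\}$ evaluations of (1.3), counting rejected trials (Theorem 3.1).

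(ii) With no information on $L$, $R$ or $\varepsilon$, the best iterate after $n$ evaluations has gap $O(n^{-1.272})$, and an explicit subsequence of the iterates converges weakly to a solution (Theorem 3.2).

(iii) If $L$ is known, a random schedule independent of the problem gives expected gap $O(n^{-1.272})$ at a prescribed last iterate (Theorem 3.3).

(iv) Given $R$ and a quadratic growth constant $\mu$, a solution is approximated in norm to accuracy $\varepsilon$ within $O((1+L/\mu)^{0.786}\log(R/\varepsilon))$ evaluations (Corollary 3.1).

The recursive joining of schedules, and the type of inequality that we propagate, come from [9–12]. The new ingredient is a long step that exceeds their safe length, combined with a short repair that is only sometimes performed. The deterministic test for the repair follows the method of conditional expectations; see [17].

Section 2 collects the basic estimates. Section 3 presents the algorithm and proves the results. Section 4 specializes them to split problems, and Section 5 concludes.

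## 2. Preliminaries

Throughout, $H$ is a real Hilbert space. The function $f:H\to\mathbb R$ is convex and has an $L$-Lipschitz continuous gradient, with $L>0$. The function $\psi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. We put $\Phi=f+\psi$ and write

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$

for the Bregman distance of $f$.

**Lemma 2.1.** [18, Theorem 18.15] *For all $x,y\in H$, one has $\|\nabla f(x)-\nabla f(y)\|^2\le 2L\,D_f(x,y)$.*

**Lemma 2.2.** [18, Lemma 2.47] *Let $\Omega\subset H$ be nonempty. Suppose that $\|y_k-z\|$ converges for every $z\in\Omega$, and that every weak sequential cluster point of $\{y_k\}$ lies in $\Omega$. Then $\{y_k\}$ converges weakly to a point of $\Omega$.*

A *run* $\mathcal R$ is a finite sequence $x_0,\dots,x_k$, with $k\ge1$, generated by (1.3) with positive steps $h_1,\dots,h_k$. Its *time* and *terminal subgradient* are

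$$T(\mathcal R)=\sum_{i=1}^k h_i,\qquad g(\mathcal R)=\frac{x_{k-1}-x_k}{h_k}+\nabla f(x_k)-\nabla f(x_{k-1}).$$

The optimality condition for the proximal map gives $g(\mathcal R)\in\nabla f(x_k)+\partial\psi(x_k)$. The *energy* and the *slack* of the run are

$$E(\mathcal R)=\sum_{i=1}^k\Big[\|x_i-x_{i-1}\|^2-2h_iD_f(x_i,x_{i-1})+2h_i\big(\Phi(x_i)-\Phi(x_k)\big)\Big],$$

$$S(\mathcal R)=E(\mathcal R)-T(\mathcal R)^2\|g(\mathcal R)\|^2 .$$

Either may be negative. If $x_0\in\operatorname{dom}\psi$, we also put

$$\Delta(\mathcal R)=\Phi(x_0)-\Phi(x_k),\qquad J(\mathcal R)=T(\mathcal R)\Delta(\mathcal R)-E(\mathcal R).$$

Every run ends in $\operatorname{dom}\psi$. If $\mathcal R'$ starts where $\mathcal R$ ends, their concatenation is written $\mathcal R\mathcal R'$.

**Lemma 2.3.** *Let $\mathcal R$ be a run from $x$ to $y$.*

(i) *For all $z\in\operatorname{dom}\psi$,*
$$\|y-z\|^2+2T(\mathcal R)\big(\Phi(y)-\Phi(z)\big)+E(\mathcal R)\le\|x-z\|^2 .$$

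(ii) *If $x\in\operatorname{dom}\psi$, then $J(\mathcal R)\ge0$.*

(iii) *If $\mathcal R'$ starts at $y$, then $E(\mathcal R\mathcal R')=E(\mathcal R)+E(\mathcal R')+2T(\mathcal R)\Delta(\mathcal R')$.*

*Proof.* Consider one step of size $h$ from $u$ to $v$. Convexity gives

$$f(z)\ge f(v)-D_f(v,u)+\langle\nabla f(u),z-v\rangle,$$

$$\psi(z)\ge\psi(v)+\big\langle h^{-1}(u-v)-\nabla f(u),z-v\big\rangle .$$

Add these inequalities, multiply by $2h$, and use $2\langle u-v,z-v\rangle=\|u-v\|^2+\|v-z\|^2-\|u-z\|^2$. This yields

$$\|v-z\|^2+2h\big(\Phi(v)-\Phi(z)\big)+\|u-v\|^2-2hD_f(v,u)\le\|u-z\|^2 .$$

Summing over the run proves (i).

Taking $z=y$ and $z=x$ in (i) gives $E(\mathcal R)\le\|x-y\|^2$ and $E(\mathcal R)+\|x-y\|^2\le 2T(\mathcal R)\Delta(\mathcal R)$. Their sum is (ii). Statement (iii) follows directly from the definition of $E$. □

**Lemma 2.4.** *Let $\mathcal R$ consist of one step of size $h$ from $x$ to $y$.*

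(i) *One has $S(\mathcal R)=2hD_f(x,y)-h^2\|\nabla f(x)-\nabla f(y)\|^2$. In particular, $S(\mathcal R)\ge0$ if $h\le1/L$.*

(ii) *If $g_0\in\nabla f(x)+\partial\psi(x)$, then $E(\mathcal R)\ge2h\Delta(\mathcal R)-h^2\|g_0\|^2$.*

*Proof.* Put $d=x-y$ and $v=\nabla f(x)-\nabla f(y)$. Then $hg(\mathcal R)=d-hv$ and $\langle v,d\rangle=D_f(x,y)+D_f(y,x)$. Hence

$$S(\mathcal R)=\|d\|^2-2hD_f(y,x)-\|d-hv\|^2=2hD_f(x,y)-h^2\|v\|^2,$$

and Lemma 2.1 completes the proof of (i).

For (ii), convexity of $\psi$ gives $\Phi(y)\ge\Phi(x)-\langle g_0,d\rangle+D_f(y,x)$. Therefore

$$E(\mathcal R)\ge\|d\|^2+2h\Delta(\mathcal R)-2h\langle g_0,d\rangle\ge2h\Delta(\mathcal R)-h^2\|g_0\|^2. \qquad\square$$

## 3. The Algorithm and Convergence Analysis

We work under the following conditions.

**Assumption 3.1.**

(A1) The functions $f$ and $\psi$ are as in Section 2. The values of $f$, $\nabla f$, $\psi$ and $\operatorname{prox}_{h\psi}$ can be computed exactly.

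(A2) The set $\Omega$ of minimizers of $\Phi$ is nonempty. We write $\Phi^*=\min\Phi$.

The algorithm uses the absolute constants

$$\alpha=0.786,\qquad a=0.17,\qquad b=0.072,\qquad c=0.008,\qquad\theta=0.015 .$$

From them we define

$$\sigma_0=2a+b=0.412,\qquad\sigma_1=\sigma_0+c=0.42,\qquad r_j=\frac{1-\sigma_j}{1+\sigma_j}\quad(j=0,1),$$

$$w=\Big(\frac ab\Big)^2,\qquad w_c=\Big(\frac{\sigma_1}{c}\Big)^2,\qquad q=1-\Big(\frac{a^2}{b\sigma_0}\Big)^2 .$$

The procedure below takes a time $T>0$ and a tolerance $\delta>0$. Each step and each recursive call starts from the current iterate.

---

**Algorithm 1: $\mathsf{Run}(T,\delta)$**

**Step 1 (line search).** At the current point $x$, compute $y=\operatorname{prox}_{T\psi}(x-T\nabla f(x))$. If

$$T\|\nabla f(x)-\nabla f(y)\|^2\le2D_f(x,y), \tag{3.1}$$

then move to $y$ and return. Otherwise discard $y$ and go to Step 2.

**Step 2 (overlong step).** Call $\mathsf{Run}(aT,a^\alpha\delta)$, producing a run $\mathcal R_1$. Take one step of size $bT$. Call $\mathsf{Run}(aT,a^\alpha\delta/w)$, producing a run $\mathcal R_2$. Let $\mathcal R'$ be the step of size $bT$ followed by $\mathcal R_2$.

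**Step 3 (test).** Compute

$$G=\sigma_0^2\left(T^2\|g(\mathcal R')\|^2-\frac{T\,\Delta(\mathcal R')}{a+b}-\frac{J(\mathcal R')}{(a+b)c}\right). \tag{3.2}$$

Set $j=1$ if $G>\theta\delta$, and $j=0$ otherwise.

**Step 4 (repair).** If $j=1$, call $\mathsf{Run}(cT,c^\alpha\delta/w_c)$, producing a run $\mathcal R_3$.

**Step 5 (safe long step).** Take one step of size $\sigma_jr_jT$. Call $\mathsf{Run}(r_jT,r_j^{\alpha+2}\delta)$, producing a run $\mathcal R_4$, and return.

---

An *evaluation* means one computation of the right-hand side of (1.3), whether the resul is kept or discarded, together with the values of $f$, $\nabla f$ and $\psi$ at the result.

**Remark 3.1.** (i) The accepted points form a single trajectory of (1.3). Only the step sizes are chosen. By Lemma 2.3(iii), the test (3.2) requires storing just a few real numbers for each open call.

(ii) The idea behind the design is as follows. A repair of small relative length $c$ costs about $c^\alpha$, but it lets the long step grow only by an amount of order $c$. Repairing every time is therefore a loss. It turns out to be enough to repair with a frequency of order $c$. The cost is then of order $c^{1+\alpha}$, which is smaller than the gain.

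We first record the numerical facts that we need. Put

$$K_0=2a^\alpha+r_0^\alpha,\qquad K_1=2a^\alpha+c^\alpha+r_1^\alpha .$$

**Lemma 3.1.** *One has $0<q<1$, $c^{-\alpha}<44.5$, and*

$$q\sigma_0^2\le(w-1)(a+b)c, \tag{3.3}$$

$$K_j-(j-q)\theta\le1\qquad(j=0,1). \tag{3.4}$$

*Proof.* We have $q=0.05084\ldots$ and $w=5.5748\ldots$. Thus

$$q\sigma_0^2<0.0087<0.0088<(w-1)(a+b)c .$$

Next, $r_0=147/353$ and $r_1=29/71$, and direct evaluation gives

$$a^\alpha<0.24839,\qquad r_0^\alpha<0.50230,\qquad r_1^\alpha<0.49472,\qquad 0.02248<c^\alpha<0.02249 .$$

Hence $c^{-\alpha}<44.5$, and

$$K_0+q\theta<0.99908+0.00077<1,\qquad K_1-(1-q)\theta<1.01399-0.01423<1. \qquad\square$$

**Lemma 3.2.** *Algorithm 1 terminates and produces a run of time exactly $T$.*

*Proof.* By Lemma 2.1, the test (3.1) succeeds when $T\le1/L$. Each recursive call has time at most $0.42T$, so the recursion has finite depth. By induction on the depth, Steps 2–4 use time $\sigma_jT$. Step 5 uses time $(1+\sigma_j)r_jT=(1-\sigma_j)T$. □

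The next two lemmas are the core of the analysis. The first describes a long step between two runs. Its case $p=0$ is a proximal version of the joining rule in [11, 12], and the case $p>0$ covers longer steps.

**Lemma 3.3.** *Let $\mathcal P=\mathcal R_1\mathcal R'$, where $\mathcal R'$ is one step of size $h$ followed by a run $\mathcal R_2$. Put $T_i=T(\mathcal R_i)$ and*

$$W=h+T_2,\qquad U=T_1+W,\qquad\omega=\frac{T_1^2}{h^2},\qquad p=1-\frac{\omega T_2^2}{U^2}.$$

*Then*

$$S(\mathcal P)+pU^2\Big(\|g(\mathcal R')\|^2-\frac{\Delta(\mathcal R')}{W}\Big)\ge S(\mathcal R_1)+\omega S(\mathcal R_2)+(\omega-1)J(\mathcal R'). \tag{3.5}$$

*Proof.* Write $\Delta=\Delta(\mathcal R')$, $J=J(\mathcal R')$, $g_1=g(\mathcal R_1)$ and $g=g(\mathcal R_2)=g(\mathcal R')=g(\mathcal P)$. Lemmas 2.3(iii) and 2.4(ii) give

$$E(\mathcal R')\ge E(\mathcal R_2)-h^2\|g_1\|^2+2h\Delta. \tag{3.6}$$

Since $E(\mathcal R')=W\Delta-J$, Lemma 2.3(iii) also gives

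$$E(\mathcal P)=E(\mathcal R_1)+\omega E(\mathcal R')-(\omega-1)(W\Delta-J)+2T_1\Delta .$$

Insert (3.6) and use $\omega h^2=T_1^2$. We obtain

$$E(\mathcal P)\ge S(\mathcal R_1)+\omega E(\mathcal R_2)+(\omega-1)J+\big[2T_1+W+\omega(2h-W)\big]\Delta. \tag{3.7}$$

The bracket equals $pU^2/W$, because

$$W(2T_1+W)+\omega W(2h-W)=U^2-T_1^2+\omega(h^2-T_2^2)=U^2-\omega T_2^2=pU^2 .$$

Moreover, $\omega E(\mathcal R_2)=\omega S(\mathcal R_2)+(1-p)U^2\|g\|^2$. Subtracting $U^2\|g\|^2$ from both sides of (3.7) proves (3.5). □

The second lemma bounds the benefit of a repair in terms of quantities known before the repair starts.

**Lemma 3.4.** *Let $\mathcal P=\mathcal R_1\mathcal R'$ have time $U$, and let $W=T(\mathcal R')$. Let $\mathcal R_3$ be any run of time $\tau\le W$ that starts where $\mathcal P$ ends. Then*

$$S(\mathcal P\mathcal R_3)\ge S(\mathcal P)+U^2\Big(\|g(\mathcal R')\|^2-\frac{\Delta(\mathcal R')}{W}-\frac{J(\mathcal R')}{W\tau}\Big)+\Big(1+\frac U\tau\Big)^2S(\mathcal R_3). \tag{3.8}$$

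*Proof.* Write $\Delta=\Delta(\mathcal R')$, $J=J(\mathcal R')$, $E_3=E(\mathcal R_3)$ and $\Delta_3=\Delta(\mathcal R_3)$. Lemma 2.3(ii), applied to $\mathcal R_3$, gives

$$\Delta_3\ge E_3/\tau. \tag{3.9}$$

Applied to $\mathcal R'\mathcal R_3$ and combined with Lemma 2.3(iii), it gives

$$E(\mathcal R')+E_3+2W\Delta_3\le(W+\tau)(\Delta+\Delta_3).$$

This rearranges to $E_3+(W-\tau)\Delta_3\le\tau\Delta+J$. Since $W\ge\tau$, (3.9) yields

$$\frac{E_3}{\tau^2}\le\frac\Delta W+\frac J{W\tau}. \tag{3.10}$$

Now use Lemma 2.3(iii), (3.9) and $\tau^2\|g(\mathcal R_3)\|^2=E_3-S(\mathcal R_3)$ to get

$$\begin{aligned}
S(\mathcal P\mathcal R_3)&=E(\mathcal P)+E_3+2U\Delta_3-\Big(1+\frac U\tau\Big)^2\big(E_3-S(\mathcal R_3)\big)\\
&\ge E(\mathcal P)-U^2\frac{E_3}{\tau^2}+\Big(1+\frac U\tau\Big)^2S(\mathcal R_3).
\end{aligned}$$

As $E(\mathcal P)=S(\mathcal P)+U^2\|g(\mathcal R')\|^2$, (3.10) gives (3.8). □

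**Lemma 3.5.** *Let $\mathcal R$ be assembled as in Steps 2, 4 and 5, from arbitrary runs $\mathcal R_i$ with the prescribed times and with either value of $j$. Define $G$ by (3.2). Then*

$$S(\mathcal R)\ge S(\mathcal R_1)+wS(\mathcal R_2)+j\,w_cS(\mathcal R_3)+r_j^{-2}S(\mathcal R_4)+(j-q)G, \tag{3.11}$$

*where the term with $\mathcal R_3$ is absent if $j=0$.*

*Proof.* Let $\mathcal P_0=\mathcal R_1\mathcal R'$. Apply Lemma 3.3 with $T_1=T_2=aT$ and $h=bT$. Then $U=\sigma_0T$, $\omega=w$ and $p=q$, so

$$S(\mathcal P_0)+qG\ge S(\mathcal R_1)+wS(\mathcal R_2)+\Big(w-1-\frac{q\sigma_0^2}{(a+b)c}\Big)J(\mathcal R').$$

The last term is nonnegative by (3.3) and Lemma 2.3(ii).

If $j=1$, put $\mathcal P_1=\mathcal P_0\mathcal R_3$. Lemma 3.4 with $\tau=cT\le(a+b)T$ gives

$$S(\mathcal P_1)\ge S(\mathcal P_0)+G+w_cS(\mathcal R_3).$$

Finally, apply Lemma 3.3 to $\mathcal P_j$, the step of size $\sigma_jr_jT$, and $\mathcal R_4$. This time $U=T$, $\omega=r_j^{-2}>1$ and $p=0$. By Lemma 2.3(ii),

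$$S(\mathcal R)\ge S(\mathcal P_j)+r_j^{-2}S(\mathcal R_4).$$

Combining these estimates proves (3.11). □

We can now prove the main theorem.

**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that $\mathsf{Run}(T,\delta)$ starts at $x$, uses $N$ evaluations, and ends at $y$ with terminal subgradient $g$. Then*

$$\|y-z\|^2+2T\big(\Phi(y)-\Phi^*\big)+T^2\|g\|^2\le\|x-z\|^2+\delta\qquad\forall z\in\Omega, \tag{3.12}$$

$$N\le\max\Big\{1,\ 112\,(LT)^{\alpha}\Big(1+\frac{\operatorname{dist}(x,\Omega)^2}{\delta}\Big)\Big\}. \tag{3.13}$$

*In particular, let $\varepsilon,R>0$ with $R\ge\operatorname{dist}(x,\Omega)$. Then $\mathsf{Run}(R^2/\varepsilon,R^2)$ gives $\Phi(y)-\Phi^*\le\varepsilon$ with*

$$N\le\max\big\{1,\ 224\,(LR^2/\varepsilon)^{0.786}\big\}.$$

*Proof.* The recursive calls form a finite tree, whose leaves are the calls that return in Step 1. Let $M$ be the sum of the $\alpha$-th powers of the times of the leaves, and let $\mathcal R$ be the whole run. We claim that

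$$M\le T^\alpha\Big(1+\frac{S(\mathcal R)}\delta\Big). \tag{3.14}$$

We argue by induction on the height of the tree.

**Case 1.** The root is a leaf. Then $M=T^\alpha$, and $S(\mathcal R)\ge0$ by (3.1) and Lemma 2.4(i).

**Case 2.** The root is not a leaf. Let $\lambda_iT$ be the time of the call producing $\mathcal R_i$, and let $\omega_i$ be the coefficient of $S(\mathcal R_i)$ in (3.11). By construction, that call has tolerance $\lambda_i^\alpha\delta/\omega_i$, and $\sum_i\lambda_i^\alpha=K_j$. The induction hypothesis and Lemma 3.5 give

$$\frac M{T^\alpha}\le K_j+\frac1\delta\sum_i\omega_iS(\mathcal R_i)\le K_j-\frac{(j-q)G}\delta+\frac{S(\mathcal R)}\delta .$$

If $j=1$, then $j-q>0$ and $G>\theta\delta$. If $j=0$, then $j-q<0$ and $G\le\theta\delta$. In both cases $(j-q)G\ge(j-q)\theta\delta$. Thus (3.4) proves (3.14).

By Lemma 2.3(i), every $z\in\Omega$ satisfies

$$\|y-z\|^2+2T\big(\Phi(y)-\Phi^*\big)+T^2\|g\|^2+S(\mathcal R)\le\|x-z\|^2. \tag{3.15}$$

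Since $M>0$, (3.14) gives $S(\mathcal R)>-\delta$, and (3.12) follows. Inequality (3.15) also shows that $S(\mathcal R)\le\operatorname{dist}(x,\Omega)^2$.

It remains to count evaluations. If the root is a leaf, then $N=1$. Otherwise, let $m$ be the number of leaves. The parent of each leaf failed (3.1), so its time exceeds $1/L$. Each leaf therefore has time greater than $c/L$, and

$$m\le(L/c)^\alpha M\le44.5\,L^\alpha M. \tag{3.16}$$

Every internal node has at least three children, so there are at most $m/2$ internal nodes. Each accounts for three evaluations: one rejected trial and two long steps. Hence $N\le5m/2\le112L^\alpha M$, and (3.14) gives (3.13). The last assertion follows by substitution. □

Calling the procedure with doubling times removes all prior information.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $y_0\in H$. For $k\ge1$, let $y_k$ be the endpoint of $\mathsf{Run}(2^k,k^{-2})$ started at $y_{k-1}$. Let $k(n)$ be the number of these stages completed within the first $n$ evaluations. Then $\{y_k\}$ converges weakly to a point of $\Omega$, and*

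$$\Phi(y_{k(n)})-\Phi^*\le K\,n^{-1.272}\qquad\text{whenever }k(n)\ge1,$$

*where $K$ depends only on $L$ and $\operatorname{dist}(y_0,\Omega)$.*

*Proof.* By (3.12), every $z\in\Omega$ satisfies

$$\|y_k-z\|^2+2^{k+1}\big(\Phi(y_k)-\Phi^*\big)\le\|y_{k-1}-z\|^2+k^{-2}. \tag{3.17}$$

Put $B=\operatorname{dist}(y_0,\Omega)^2+2$. Taking $z=P_\Omega y_0$ and summing gives

$$\operatorname{dist}(y_k,\Omega)^2\le B,\qquad\Phi(y_k)-\Phi^*\le B\,2^{-k-1}.$$

Since $\sum k^{-2}<\infty$, (3.17) shows that $\|y_k-z\|$ converges for each $z\in\Omega$. Since $\Phi$ is weakly lower semicontinuous, all weak cluster points of $\{y_k\}$ lie in $\Omega$. Lemma 2.2 gives the weak convergence.

Let $N_k$ be the number of evaluations in the first $k$ stages. By (3.13),

$$N_{k+1}\le\sum_{i=1}^{k+1}\Big[1+112L^\alpha2^{\alpha i}(1+Bi^2)\Big]\le K'\,2^{k/1.272},$$

where $K'$ depends only on $L$ and $B$. Here we used $1.272\,\alpha=0.999792<1$. For $k=k(n)$ we have $n<N_{k+1}$, so $2^{-k}\le(K'/n)^{1.272}$. This proves the rate. □

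The test in Step 3 can also be replaced by a coin toss. The step sizes then need not depend on the iterates at all.

**Theorem 3.3.** *For every integer $n\ge178$, there is a finitely supported random vector $(\eta_1,\dots,\eta_n)\in(0,\infty)^n$, whose law depends only on $n$, with the following property. For every problem satisfying Assumption 3.1 and every $x_0\in H$, both fixed independently of the draw, the iteration (1.3) with $h_i=\eta_i/L$ satisfies*

$$\mathbb E\,\Phi(x_n)-\Phi^*\le L\operatorname{dist}(x_0,\Omega)^2\Big(\frac{178}{n}\Big)^{1/\alpha},\qquad\frac1\alpha=1.27226\ldots.$$

*Proof.* Define a random schedule $\pi(T)$ recursively. If $T\le1/L$, it is the single step $T$. Otherwise, draw $j\in\{0,1\}$ with $\mathbb P(j=1)=q$, and let

$$\pi(T)=\big(\pi(aT),\ bT,\ \pi(aT),\ [\pi(cT)\text{ if }j=1],\ \sigma_jr_jT,\ \pi(r_jT)\big).$$

All recursive draws use fresh randomness. As in Lemma 3.2, there are finitely many outcomes, and each has time $T$. The law of $L\pi(T)$ depends only on $LT$.

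We claim that the resulting run $\mathcal R$ satisfies $\mathbb E\,S(\mathcal R)\ge0$ from every starting point. For $T\le1/L$, this is Lemma 2.4(i). Otherwise, take expectations in (3.11). By induction, each $S(\mathcal R_i)$ has nonnegative conditional expectation given all draws made before $\mathcal R_i$ starts, and its coefficient is determined by those draws. Moreover, $j$ is independent of $G$, so $\mathbb E[(j-q)G]=0$. This proves the claim. By (3.15), which holds for every run, the endpoint $y$ satisfies

$$\mathbb E\,\Phi(y)-\Phi^*\le\frac{\operatorname{dist}(x_0,\Omega)^2}{2T}. \tag{3.18}$$

Averaging (3.4) over $j$ gives $(1-q)K_0+qK_1\le1$. With $M$ and $m$ defined as before, induction gives $\mathbb EM\le T^\alpha$. Now take $T=L^{-1}(n/178)^{1/\alpha}\ge1/L$. Every leaf has time at least $c/L$, so (3.16) holds. The schedule has at most $2m$ steps, and its expected length is therefore at most $89(LT)^\alpha=n/2$.

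By Markov's inequality, the length is at most $n$ with probability at least $1/2$. Condition on this event. Since $\Phi(y)-\Phi^*\ge0$, the bound (3.18) at most doubles. Finally, pad the schedule to length $n$ with steps of size $1/L$. These do not increase $\Phi$, by Lemmas 2.3(ii) and 2.4(i). □

**Corollary 3.1.** *Let Assumption 3.1 hold, and suppose that $\Phi(x)-\Phi^*\ge\frac\mu2\operatorname{dist}(x,\Omega)^2$ for all $x$ and some $\mu>0$. Let $R>0$ satisfy $R\ge\operatorname{dist}(y_0,\Omega)$. For $k\ge0$, let $y_{k+1}$ be the endpoint of $\mathsf{Run}(3/\mu,2^{-k}R^2)$ started at $y_k$. Then each stage uses at most $\max\{1,224(3L/\mu)^{0.786}\}$ evaluations, and there is $y^*\in\Omega$ with*

$$\|y_k-y^*\|\le9R\,2^{-k/2}\qquad\text{for all }k .$$

*Proof.* Put $R_k=2^{-k/2}R$, and suppose that $\operatorname{dist}(y_k,\Omega)\le R_k$. With $z_k=P_\Omega y_k$, (3.12) gives

$$\|y_{k+1}-z_k\|^2+3\operatorname{dist}(y_{k+1},\Omega)^2\le2R_k^2 .$$

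Hence $\operatorname{dist}(y_{k+1},\Omega)\le R_{k+1}$ and $\|y_{k+1}-y_k\|\le(1+\sqrt2)R_k$. By induction, these bounds hold for all $k$. The sequence is therefore Cauchy, its limit lies in $\Omega$, and summing the geometric series gives the error bound. The count follows from (3.13). □

## 4. Examples

We now specialize the results to split problems. The indicator function of a set $C$ is denoted by $\iota_C$.

**Example 4.1.** Suppose that (1.1) has a solution within distance $R>0$ of the starting point. Take

$$f(x)=\tfrac12\operatorname{dist}(Ax,Q)^2,\qquad\psi=\iota_C .$$

Then $\nabla f=A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz continuous, $\Phi^*=0$, and (1.3) is the CQ algorithm (1.2). Each evaluation applies $A$, $A^*$, $P_C$ and $P_Q$ once.

By Theorem 3.1, $\mathsf{Run}(2R^2/\varepsilon^2,R^2)$ returns $y\in C$ with $\operatorname{dist}(Ay,Q)\le\varepsilon$ after at most

$$\max\big\{1,\ 387\,(\|A\|R/\varepsilon)^{1.572}\big\}$$

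evaluations, without knowing $\|A\|$. The corresponding exponent is $2$ for the constant step and $1.57287\ldots$ for the silver schedule.

**Example 4.2.** Consider the split variational inequality problem of finding $x\in C$ with $Ax\in Q$ such that

$$\langle F_1x,u-x\rangle\ge0\quad\forall u\in C,\qquad\langle F_2Ax,v-Ax\rangle\ge0\quad\forall v\in Q .$$

Suppose that its solution set $\Gamma$ is nonempty and that $F_i=\nabla\varphi_i$, where $\varphi_1$ and $\varphi_2$ are convex and continuously differentiable. The operators $F_i$ need not be Lipschitz continuous. Take

$$\psi=\varphi_1+\iota_C,\qquad f(x)=\min_{v\in Q}\Big\{\varphi_2(v)+\tfrac12\|v-Ax\|^2\Big\}.$$

Then $\nabla f=A^*(I-\operatorname{prox}_{\varphi_2+\iota_Q})A$ is $\|A\|^2$-Lipschitz continuous. A Moreau envelope has the same minimum and the same minimizers as the original function, so $\Omega=\Gamma$. Theorems 3.1–3.3 therefore apply, provided that the values of $\varphi_1,\varphi_2$ and the two proximal maps are available. We make no such claim for general pseudomonotone operators.

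## 5. Conclusion

For the CQ algorithm and the convex proximal gradient method, the silver exponent can be exceeded by changing the step sizes alone. A backtracking search with one threshold test suffices, without knowledge of the Lipschitz constant. When that constant is known, a biased coin suffices in expectation.

The improvement is asymptotic and numerically small, and our constants are large. The objective may increase at intermediate iterates, and momentum methods such as [4], with rate $O(n^{-2})$, remain faster. We have not run numerical experiments or fully optimized the parameters. The best exponent attainable by adaptive or random step sizes is not determined here.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, Numer. Algorithms 59 (2012), 301–323.

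[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

[4] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183–202.

[5] G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[6] Y. Malitsky, K. Mishchenko, Adaptive proximal gradient method for convex optimization, Adv. Neural Inf. Process. Syst. 37 (2024).

[7] L. Liu, S. Y. Cho, A Bregman projection algorithm with self adaptive step sizes for split variational inequality problems involving non-Lipschitz operators, J. Nonlinear Var. Anal. 8 (2024), 396–417.

[8] B. Grimmer, Provably faster gradient descent via long steps, SIAM J. Optim. 34 (2024), 2588–2608.

[9] J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule, arXiv:2309.07879.

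[10] J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[11] B. Grimmer, K. Shu, A. L. Wang, Composing optimized stepsize schedules for gradient descent, arXiv:2410.16249.

[12] Z. Zhang, R. Jiang, Accelerated gradient descent by concatenation of stepsize schedules, arXiv:2410.12395.

[13] J. Bok, J. M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, arXiv:2412.05497.

[14] Y. Ye, K. Liu, Silver rate is (almost) optimal for gradient descent, preprint, 2026 (cited from memory).

[15] Stepsize-based acceleration of gradient descent with unknown smoothness constants, arXiv:2612.49304.

[16] J. M. Altschuler, P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

[17] P. Raghavan, Probabilistic construction of deterministic algorithms: Approximating packing integer programs, J. Comput. System Sci. 37 (1988), 130–143.

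[18] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.
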